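\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}

\title{On the Cost of Unknown Location and Scatter in Estimating the Extreme Value Index of an Elliptical Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The extreme value index of an elliptical distribution is the index of its generating variate, and this variate is seen only through estimated Mahalanobis distances. We determine the resulting loss of accuracy in every dimension $d=d_n\ge2$, with no restriction on the location or the scatter. The generating variate is assumed to belong to a fixed second order class with exponent $\beta>0$, and its index to a compact interval with left endpoint $\gamma_0$. Under known location and scatter the minimax rate is $n^{-\beta/(1+2\beta)}$. We prove that this remains the minimax rate in every dimension when $\gamma_0>-1/2-\beta$, and for every $\gamma_0$ when the dimension is fixed. When $\gamma_0\le-1/2-\beta$, the minimax rate is
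\[
\max\Big\{n^{-\beta/(1+2\beta)},\ \min\big(d^2/n,\ n^{1/(2\gamma_0)}\big)^{\beta}\Big\}
\]
up to a factor $n^{o(1)}$. Thus, for sufficiently short tails in sufficiently high dimension, no estimator attains the univariate rate.
\end{abstract}

\section{Introduction}

Ellipticity turns a multivariate extreme value problem into a univariate one. The observations are ordered by their Mahalanobis distances from the center, and a univariate estimator is applied to the largest distances. With the estimator of \citet{Hill}, this gives the separating Hill estimator of \citet{DIV}.

The distances have to be estimated, and the basic question about the method is what this costs. \citet{HDI} proved that, for a positive extreme value index $\gamma$ and a fixed dimension $d$, plugging in $\sqrt n$-consistent estimators of location and scatter leaves the limiting distribution unchanged. \citet{PIV25} obtained the corresponding result for the moment estimator when $\gamma>-1/2$, and pointed out that $\sqrt n$-consistency no longer guarantees it when $\gamma\le-1/2$. These are sufficient conditions for particular estimators in fixed dimension. They do not tell whether an unknown location and scatter ever make the problem harder.

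We answer this question at the level of minimax rates, for all real indices and all dimensions. Let the generating variate lie in a second order class with exponent $\beta$ that does not depend on $d$, and let $\gamma$ range over $[\gamma_0,\gamma_1]$. The answer depends on the number
\begin{equation}\label{eq:m}
m_n=\begin{cases}\min\{d^2,\ n^{1+1/(2\gamma_0)}\},&\gamma_0<-1/2,\\ 1,&\gamma_0\ge-1/2.\end{cases}
\end{equation}
An estimator based on $k$ extreme observations can have the univariate accuracy whenever $k$ lies between $m_n$ and $n$, with a power of $n$ to spare on each side. Conversely, the distribution of polynomially fewer than $m_n$ of the largest generating variates can be changed without any test noticing. The minimax rate is therefore
\[
\max\big\{n^{-\beta/(1+2\beta)},\ (m_n/n)^\beta\big\}
\]
up to a factor $n^{o(1)}$, and up to a constant when the first term dominates by a power of $n$ (Theorem \ref{thm:main}).

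This has three consequences. In fixed dimension the univariate rate is attainable for every $\gamma$. The boundary for attaining it in all dimensions, including $d\gg n$, lies at $-1/2-\beta$ and not at $-1/2$. Below this boundary the rate begins to deteriorate at $d=n^{\beta/(1+2\beta)}$, and it stops deteriorating at $d=n^{1/2+1/(4\gamma_0)}$. To our knowledge, this is the first lower bound that shows a cost of unknown scatter for the extreme value index.

In Section \ref{sec:uni} we recall the univariate theory, and in Section \ref{sec:known} the elliptical model. The estimator is constructed and analyzed in Section \ref{sec:upper}. Section \ref{sec:lower} contains the lower bound and the minimax theorem.

\section{Estimation of the extreme value index}\label{sec:uni}

Let $R>0$ have distribution function $F$ and tail quantile function $U(t)=\inf\{x:F(x)\ge1-1/t\}$. It has extreme value index $\gamma$ if, for some positive function $a$,
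\[
\frac{U(tx)-U(t)}{a(t)}\to\frac{x^\gamma-1}{\gamma}\qquad(t\to\infty,\ x>0).
\]
The right side is read as $\log x$ when $\gamma=0$. Rates of estimation require a bound on the remainder. We fix $\beta>0$, an interval $\Gamma=[\gamma_0,\gamma_1]$ with $\gamma_0<\gamma_1$, and a constant $L$ that is large enough in terms of $\beta$ and $\gamma_0$.

\begin{definition}
The law of $R>0$ belongs to $\mathcal F(\gamma)$ if there are $a\in[1/L,L]$ and $b\in[-L,L]$ such that
\begin{equation}\label{eq:class}
\Big|U(t)-b-a\,\frac{t^\gamma-1}{\gamma}\Big|\le L\,t^{\gamma-\beta}\qquad\text{for all }t\ge2.
\end{equation}
\end{definition}

If $U$ is of second order extended regular variation with parameters $\gamma$ and $\rho<-\beta$, then \eqref{eq:class} holds for some $L$; see \citet[Corollary 2.3.5]{dHF}.

Throughout, $c$ and $C$ are positive constants. They may depend on $\beta,\Gamma,L$ and on the tuning parameters fixed in a statement, but not on the sample size, the dimension or the distribution. The symbols $O_P$ and $o_P$ are uniform in the same sense. So is the phrase \emph{with high probability}, which means with probability tending to one.

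We record two consequences of \eqref{eq:class} for $\gamma\in\Gamma$. First, there are constants $r_0\ge1$, $r_1>0$ and $t_1$ with
\begin{equation}\label{eq:r}
P(R\le r_0)\ge1/2,\qquad U(t_1)\ge4r_1.
\end{equation}
For the second inequality, use $U(2t)\ge U(2t)-U(t)$ with a large fixed $t$. Second, let $\gamma\le-1/8$ and $\alpha=-1/\gamma$. Then $R$ has the endpoint $x^*=b+a/|\gamma|\in[4r_1,C]$, and inverting \eqref{eq:class} shows that $S=x^*-R$ satisfies
\begin{equation}\label{eq:G}
G(s):=P(S\le s)=c_Fs^\alpha\big(1+O(s^{\alpha\beta})\big),\qquad s\downarrow0,
\end{equation}
with $c\le c_F\le C$.

For a sample with order statistics $R_{(1)}\ge\dots\ge R_{(n)}$, the estimator of \citet{Pickands} is
\[
\hat\gamma^P_k=\log_2\frac{R_{(k)}-R_{(2k)}}{R_{(2k)}-R_{(4k)}}.
\]
The following theorem is classical; its lower bound goes back to \citet{HW} and \citet{Drees}. We include a proof for the class used here.

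\begin{theorem}\label{thm:uni}
Let the law of $R$ range over $\mathcal F(\gamma)$, $\gamma\in\Gamma$.

\emph{(a)} If $k\to\infty$ and $k/n\to0$, then $\hat\gamma^P_k-\gamma=O_P(k^{-1/2}+(k/n)^\beta)$. If also $\sqrt k(k/n)^\beta\to0$ and $\gamma$ is fixed, then $\sqrt k(\hat\gamma^P_k-\gamma)$ has a centered normal limit.

\emph{(b)} There are laws in $\mathcal F(\gamma_0)$ and $\mathcal F(\gamma_0+\delta)$, with $\delta=cn^{-\beta/(1+2\beta)}$, whose samples of size $n$ are within $1/2$ in total variation.
\end{theorem}

\begin{proof}
(a) Write $R_i=U(T_i)$ with standard Pareto variables $T_i$. The variables $\sqrt k\,((jk/n)T_{(jk)}-1)$, $j=1,2,4$, have a joint centered normal limit. Both claims follow from
\begin{equation}\label{eq:spacing}
R_{(jk)}-R_{(2jk)}=a\int_{T_{(2jk)}}^{T_{(jk)}}x^{\gamma-1}dx+O_P\big((n/k)^{\gamma-\beta}\big),\qquad j=1,2.
\end{equation}

(b) Put $\gamma=\gamma_0$, $T=n^{1/(1+2\beta)}$, $\delta=cT^{-\beta}$ and $U_0(t)=1+(t^\gamma-1)/\gamma$. Define
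\[
\tilde U(t)=\begin{cases}1+\big(T^{-\delta}t^{\gamma+\delta}-1\big)/\gamma,&\gamma\ne0,\\ 1+\log T+\big((t/T)^\delta-1\big)/\delta,&\gamma=0.\end{cases}
\]
Let $U_1=U_0$ on $[1,T]$ and $U_1=\tilde U$ on $(T,\infty)$. For $t\le T$,
\[
|U_0(t)-\tilde U(t)|\le C\delta t^\gamma\big(1+\log(T/t)\big)^2\le t^{\gamma-\beta}
\]
if $c$ is small. Hence $U_1$ defines a law in $\mathcal F(\gamma+\delta)$.

The two laws differ only on an event of probability $1/T$. On this event they are, after a common transformation, exponential laws with means $|\gamma|$ and $|\gamma+\delta|$ if $\gamma\ne0$. If $\gamma=0$, they are generalized Pareto laws with indices $0$ and $\delta$. The squared Hellinger distance of the samples is therefore at most $Cn\delta^2/T=Cc^2$.
\end{proof}

\section{The elliptical model under known location and scatter}\label{sec:known}

Let $d\ge2$, and let $X_1,\dots,X_n$ be independent copies of
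\[
X=\mu+R\Lambda\Theta.
\]
Here $\Theta$ is uniform on the unit sphere of $\mathbb R^d$ and independent of the generating variate $R$. The scatter matrix $\Sigma=\Lambda\Lambda^T$ is positive definite. We denote by $\mathcal P_d$ the set of these distributions with arbitrary $\mu$ and $\Sigma$, and with the law of $R$ in $\mathcal F(\gamma)$ for some $\gamma\in\Gamma$.

If $\mu$ and $\Sigma$ are known, then $R_i=|\Sigma^{-1/2}(X_i-\mu)|$ is observed and the directions carry no further information. By Theorem \ref{thm:uni}, the minimax rate is then $n^{-\beta/(1+2\beta)}$ in every dimension. Limit laws under known location and scatter were derived by \citet{DIV} for the Hill estimator and by \citet{HDImom} for moment estimators. The plug-in argument of \citet{HDI} has been extended to extreme quantile regions by \citet{PIV24,PIV25}, and a similar argument was used for latent components by \citet{Virta}.

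We need three standard facts about $\Theta$, all uniform in $d$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_j$ for the $L^j$ norm.

\emph{Moments.} For symmetric $A$ we have $\E\,\Theta^TA\Theta=\tr A/d$ and
\begin{equation}\label{eq:var}
\begin{split}
\E(\Theta^TA\Theta)^2&=\frac{(\tr A)^2+2\|A\|_F^2}{d(d+2)},\\
\operatorname{Var}(\Theta^TA\Theta)&=\frac{2\|A-(\tr A/d)I\|_F^2}{d(d+2)}.
\end{split}
\end{equation}

\emph{Hypercontractivity} \citep{Beckner}. A polynomial $q(\Theta)$ of degree at most two satisfies $\|q\|_j\le C_j\|q\|_2$ for every $j$. By Markov's inequality, for each $\eta>0$ and large $n$,
\begin{equation}\label{eq:hyper}
P(|q|>n^\eta\|q\|_2)\le n^{-3}.
\end{equation}
H\"older's inequality gives $\|q\|_1\ge c\|q\|_2$. If $q\ne0$ and $\E q\ge0$, then $\E q_+\ge\|q\|_1/2$, and the Paley--Zygmund inequality gives
\begin{equation}\label{eq:PZ}
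P(q>c\|q\|_2)\ge c.
\end{equation}

\emph{Concentration} \citep{Ledoux}. A $1$-Lipschitz function of $\Theta$ deviates from its mean by more than $x$ with probability at most $Ce^{-cdx^2}$.

\section{Estimation under unknown location and scatter}\label{sec:upper}

We divide the sample into four blocks of size $n_1=\lfloor n/4\rfloor$. The first two are used to estimate the Mahalanobis distance, the third to choose a threshold, and the fourth to estimate $\gamma$.

For short tails, the errors in the distances are not negligible at the scale $k^{-1/2}$. Near the endpoint, however, they act as an additive noise that is independent of $R$. We remove the effect of this noise to a high order without knowing its distribution.

\subsection{Controlling the estimated distances}

\begin{definition}
A function $D:\mathbb R^d\to[0,\infty)$ is $\varepsilon$-accurate if there are $\kappa>0$ and a set $\Omega$ with $P(\Theta\notin\Omega)\le n^{-2}$ such that the following holds. For every $\theta\in\Omega$, the error $e(r,\theta)=D(\mu+r\Lambda\theta)/\kappa-r$ satisfies
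\[
|e(r,\theta)|\le\varepsilon r\quad\text{and}\quad|\partial_re(r,\theta)|\le\varepsilon\qquad\text{for }r\ge r_1,
\]
and $D(\mu+r\Lambda\theta)/\kappa\le2r_1$ for $r\le r_1$.
\end{definition}

Our first distance uses only the first $p=\min\{d,\lfloor n/\log n\rfloor\}$ coordinates $x'$ of $x$. Let $\hat\Sigma$ be the scatter estimator of \citet{Tyler}, computed from the differences $X'_{2i-1}-X'_{2i}$ in the first block. Let $\hat b$ be the coordinatewise median of the vectors $\hat\Sigma^{-1/2}X_i'$ in the second block. Put
\[
D^T(x)=|\hat\Sigma^{-1/2}x'-\hat b|.
\]
We use the following result, due to \citet{Tyler} for fixed $p$ and to \citet{Dumbgen} for $p\to\infty$ with $p/n\to0$. For $n$ observations from a centered elliptical law in $\mathbb R^p$ with no atom at zero, the ratio of the extreme eigenvalues of Tyler's estimator relative to the true scatter is $1+O_P(\sqrt{p/n})$. The law of this ratio depends only on $p$ and $n$.

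\begin{lemma}\label{lem:tyler}
For every $\eta>0$, the distance $D^T$ is $n^{-1/2+\eta}$-accurate with high probability, uniformly over $d$ and $\mathcal P_d$.
\end{lemma}

\begin{proof}
The first $p$ rows of $\Lambda$ form a matrix $\Sigma_p^{1/2}O$, where $\Sigma_p$ is positive definite and $OO^T=I_p$. The differences are centered elliptical with scatter $\Sigma_p$. Thus $M=\hat\Sigma^{-1/2}\Sigma_p^{1/2}O$ satisfies
\[
M^TM=\lambda O^T(I_p+H)O,\qquad\tr H=0,\qquad\|H\|=O_P(\sqrt{p/n}),
\]
for some $\lambda>0$. Put $\kappa^2=\lambda p/d$. Given $M$, the variable $|M\Theta|^2/\kappa^2$ has mean one. By \eqref{eq:var}, its variance is at most
\[
\frac{2}{p^2}\Big(\|H\|_F^2+p\big(1-\tfrac pd\big)\Big)=O_P\Big(\frac{\log n}n\Big).
\]
By \eqref{eq:hyper}, with high probability $\big||M\theta|/\kappa-1\big|\le n^{-1/2+\eta/2}$ on a set $\Omega$ as in the definition.

Let $b=\hat b-\hat\Sigma^{-1/2}\mu'$. Given $M$, the coordinate $b_j$ is the median of $n_1$ copies of $R|M_j|\Theta_1$. Here $M_j$ is the $j$th row of $M$, and $|M_j|^2\le2\lambda$ with high probability. The variable $R\Theta_1$ is symmetric. By \eqref{eq:r}, it satisfies $P(0<\sqrt d\,R\Theta_1\le x)\ge cx$ for $0<x\le1$. Hoeffding's inequality and a union bound give $b_j^2\le C\lambda\log n/(nd)$ for all $j$, with high probability. Hence $|b|/\kappa\le C\sqrt{\log n/n}$.

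Since $D^T(\mu+r\Lambda\theta)=|rM\theta-b|$, the two bounds prove the claim.
\end{proof}

For very short tails in moderate dimension one can do better. Let $D^L$ be the Mahalanobis distance whose unit ball is the ellipsoid of least volume containing the first block. By \citet{John}, this ellipsoid is unique. Moreover, it is already the least ellipsoid of some subset of at most $d(d+3)/2$ of the points. The leave-one-out argument below is the standard one for convex programs; see \citet{CC}.

\begin{lemma}\label{lem:john}
Let $\gamma\le-1/8$ and $(d^2/n)^{|\gamma|}\le n^{-1/4}$. For every $\eta>0$, the distance $D^L$ is $n^\eta(d^2/n)^{|\gamma|}$-accurate with high probability.
\end{lemma}

\begin{proof}
We may assume $\eta<1/4$. By affine equivariance and rescaling, we may also assume $\mu=0$, $\Lambda=I$ and $x^*=1$. Write $D^L(x)=|Ax-b|$ and $\hat{\mathcal E}=\{D^L\le1\}$.

Among $n_1+1$ observations, a point that lies outside the least ellipsoid of the others must belong to the subset just described. By exchangeability, a new observation $X$ therefore satisfies
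\begin{equation}\label{eq:loo}
P(X\notin\hat{\mathcal E}\mid\hat{\mathcal E})=O_P(d^2/n).
\end{equation}

The unit ball contains the data, so $|\det A|\ge1$ and hence $\tr A^TA\ge d$. Split $q(\theta)=|A\theta-b|^2-1$ into its even and odd parts $q_e$ and $q_o$. With $\hat{\mathcal E}$ held fixed, let $\sigma=\|q\|_2$. Then
\[
|b|^2\le\E q_e\le\sigma,\qquad\|q_e\|_2^2+\|q_o\|_2^2=\sigma^2,
\]
and
\begin{equation}\label{eq:quad}
D^L(r\theta)^2=r^2+r^2q_e(\theta)+rq_o(\theta)+(1-r^2)|b|^2.
\end{equation}
For $1/2\le r\le1$, the polynomial $r^2q_e+rq_o$ has a nonnegative mean and norm at least $\sigma/4$. Whenever it exceeds $2(1-r)$, the point $r\theta$ lies outside $\hat{\mathcal E}$. Hence \eqref{eq:PZ} and \eqref{eq:G} give
\[
P(X\notin\hat{\mathcal E}\mid\hat{\mathcal E})\ge c\min(\sigma,1)^\alpha.
\]
Comparing with \eqref{eq:loo}, we find $\sigma=O_P((d^2/n)^{|\gamma|})$.

By \eqref{eq:hyper}, the quantities $|q_e|$, $|q_o|$ and $|b|^2$ are all at most $n^{\eta/2}\sigma$ outside a set of directions of probability $n^{-2}$. The claim now follows from \eqref{eq:quad}.
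\end{proof}

The next lemma is the order statistic comparison of \citet{HDI}, in our notation. Order statistics now refer to the third block, and $\gamma_-=\max(-\gamma,0)$.

\begin{lemma}\label{lem:order}
Let $D$ be $\varepsilon$-accurate with $\varepsilon\le1/2$, and independent of the third block. Let $k\to\infty$ and $k/n\to0$. With high probability, the ordered values $D_{(1)}\ge D_{(2)}\ge\cdots$ of the $D(X_i)$ satisfy
\[
|D_{(j)}/\kappa-R_{(j)}|\le\varepsilon R_{(j)},\qquad j\le4k.
\]
The Pickands estimators computed from the $D(X_i)$ and from the $R_i$ differ by $O_P(\varepsilon(n/k)^{\gamma_-}\log n)$, provided that this bound tends to zero.
\end{lemma}

\begin{proof}
With high probability, all $\Theta_i$ lie in $\Omega$ and $R_{(4k)}\ge4r_1$. The $j$ observations with the largest radii then have $D/\kappa\ge(1-\varepsilon)R_{(j)}$. All but the $j-1$ observations with the largest radii have $D/\kappa\le(1+\varepsilon)R_{(j)}$. This proves the first claim.

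The spacings \eqref{eq:spacing} are of exact order $(n/k)^\gamma$, and $R_{(k)}=O_P((n/k)^{\max(\gamma,0)}\log n)$. This proves the second claim.
\end{proof}

\subsection{Asymptotic properties of the corrected estimator}

Fix $\eta\in(0,1/2)$ and put $J=\lceil16/\eta\rceil$. Fix also a smooth function $\varphi\ge0$, not identically zero, with compact support in $(1,2)$. Define polynomials $w_0,\dots,w_J$ by
\[
\prod_{j=0}^{J-1}(z-2^{-j}y)=\sum_{l=0}^Jw_l(y)z^l.
\]
The estimator $\hat\gamma_k$ is computed in three steps.

\begin{enumerate}
\item Let $\tilde\gamma$ be the Pickands estimator computed from $D^T$ on the third block, with $k_0=\lfloor n^{1-1/(4+4|\gamma_0|)}\rfloor$ in place of $k$.
\item If $\tilde\gamma>-1/4$, let $\hat\gamma_k$ be the same Pickands estimator computed with $k$.
\item Otherwise, let $D=D^L$ if $(d^2/n)^{|\tilde\gamma|}\le n^{-1/2}$, and $D=D^T$ if not. Summing over the fourth block, put
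\[
M_l=\frac1{n_1}\sum_i\varphi\Big(\frac{D_{(1)}-D(X_i)}{2^l(D_{(1)}-D_{(k)})}\Big),\qquad l=0,\dots,J.
\]
Let $\hat y$ be the smallest real root of $\Psi(y)=\sum_lw_l(y)M_l$, and put $\hat\gamma_k=-1/\log_2\hat y$.
\end{enumerate}

Where these steps are undefined we set $\hat\gamma_k=0$. The third step is a Richardson extrapolation with an unknown leading exponent. It is related to the generalized jackknife of \citet{GMN}.

\begin{theorem}\label{thm:upper}
Let $d=d_n\ge2$ be arbitrary, let $m_n$ be given by \eqref{eq:m}, and let $n^\eta m_n\le k\le n^{1-\eta}$. Then, uniformly over $\mathcal P_d$,
\[
\hat\gamma_k-\gamma=O_P\big(k^{-1/2}+(k/n)^\beta\big).
\]
If moreover $\sqrt k(k/n)^\beta\to0$ and $\gamma\ne-1/4$ is fixed, then $\sqrt k(\hat\gamma_k-\gamma)$ has a centered normal limit, whose variance depends only on $\gamma$, $\eta$ and $\varphi$.
\end{theorem}

\begin{proof}
Since $(n/k_0)^{\gamma_-}\le Cn^{1/4}$, Theorem \ref{thm:uni}(a) and Lemmas \ref{lem:tyler} and \ref{lem:order} give $\tilde\gamma-\gamma=o_P(1)$. It therefore suffices to analyze the second step for $\gamma\ge-3/8$ and the third step for $\gamma\le-1/8$.

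If $\gamma\ge-3/8$, estimating the distances changes the Pickands estimator by
\[
O_P\big(n^{-1/2+\eta/16}(n/k)^{3/8}\log n\big)=o_P(k^{-1/2}).
\]
Both claims then follow from Theorem \ref{thm:uni}(a).

Now let $\gamma\le-1/8$ and $\alpha=-1/\gamma$. By Lemmas \ref{lem:tyler} and \ref{lem:john} and the consistency of $\tilde\gamma$, the selected distance $D$ is, with high probability, $\varepsilon$-accurate with
\[
\varepsilon=n^{\eta/16}\min\{n^{-1/2},(d^2/n)^{|\gamma|}\}.
\]
Note that $\varepsilon=o(k^{-1/2})$. Put $\bar\varepsilon=n^{\eta/16}(m_n/n)^{|\gamma|}$. Since $\gamma\ge\gamma_0$, we have $\varepsilon\le\bar\varepsilon$. We also have $n^{-|\gamma|}=o(\bar\varepsilon)$ and $\bar\varepsilon\le n^{-\eta/16}(k/n)^{|\gamma|}$.

Let $\tau=(D_{(1)}-D_{(k)})/\kappa$. We apply Lemma \ref{lem:order} to each candidate distance and use \eqref{eq:G}. This gives
\[
n_1c_F\tau^\alpha/k\to_P1
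\]
and, with high probability, $|D_{(1)}/\kappa-x^*|\le C\bar\varepsilon$. From now on we condition on the first three blocks. We may assume that these bounds hold, so that $\bar\varepsilon/\tau\le Cn^{-\eta/16}$.

Put $\zeta(\theta)=D_{(1)}/\kappa-x^*-e(x^*,\theta)$ on $\Omega$, and $\zeta=0$ elsewhere. Then $|\zeta|\le C\bar\varepsilon$. For a new observation with $\Theta\in\Omega$ and $R\ge r_1$, the bound on $\partial_re$ gives
\[
\frac{D_{(1)}-D(X)}\kappa=S+\zeta(\Theta)+O(\varepsilon S).
\]
For $\Theta\in\Omega$ and $R<r_1$, both the left side and $S+\zeta(\Theta)$ are at least $r_1$. The arguments of $\varphi$ that correspond to these two quantities thus lie in its support only if $S\le C\tau$, and then they differ by $O(\varepsilon)$. With $h=2^l\tau$ we obtain
\[
\E M_l=\E\,\varphi\Big(\frac{S+\zeta(\Theta)}h\Big)+O(\varepsilon\tau^\alpha+n^{-2}).
\]
For a fixed $z$ with $|z|\le C\bar\varepsilon$, integration by parts and \eqref{eq:G} give
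\begin{align*}
\E\,\varphi\Big(\frac{S+z}h\Big)&=-\int G(hx-z)\varphi'(x)\,dx\\
&=c_Fh^\alpha\Big\{\sum_{j=0}^{J-1}a_j(z/h)^j+O\big((\bar\varepsilon/\tau)^J+\tau^{\alpha\beta}\big)\Big\}.
\end{align*}
Here the $a_j$ are the Taylor coefficients of $u\mapsto-\int(x-u)^\alpha\varphi'(x)\,dx$ at zero, and $a_0=\alpha\int x^{\alpha-1}\varphi(x)\,dx>0$. The choice of $J$ makes $(\bar\varepsilon/\tau)^J=O(1/n)$.

Since $\zeta(\Theta)$ is independent of $S$, we may average over $z=\zeta(\Theta)$. Put $y_0=2^\alpha$ and $\tilde M_l=M_l/(c_Fa_0\tau^\alpha)$. Then
\begin{equation}\label{eq:expansion}
\E\tilde M_l=\sum_{j=0}^{J-1}v_j\,(2^{-j}y_0)^l+O\big((k/n)^\beta\big)+o(k^{-1/2}).
\end{equation}
The coefficients $v_j$ do not depend on $l$. They satisfy $v_0=1$ and $v_j=o(1)$ for $j\ge1$.

The same calculation with $\varphi^2$ in place of $\varphi$ gives
\[
k\operatorname{Var}\tilde M_l=\frac{y_0^l\,\alpha}{a_0^2}\int x^{\alpha-1}\varphi(x)^2dx+o(1).
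\]
The summands are bounded and have disjoint supports for different $l$. By Lindeberg's theorem, the variables $\sqrt k(\tilde M_l-\E\tilde M_l)$ are asymptotically normal and independent.

Let $\tilde\Psi=\sum_lw_l\tilde M_l$, which has the same roots as $\Psi$. Since $\tilde M_l=y_0^l+o_P(1)$, its coefficients differ by $o_P(1)$ from those of
\[
y\mapsto\prod_{j=0}^{J-1}(y_0-2^{-j}y).
\]
This polynomial has the simple roots $y_0,2y_0,\dots,2^{J-1}y_0$. Hence $\hat y-y_0=o_P(1)$, and the mean value theorem gives
\[
\hat y-y_0=(1+o_P(1))\,\tilde\Psi(y_0)\Big/\prod_{j=1}^{J-1}(y_0-2^{-j}y_0).
\]
By definition, the weights $w_l(y_0)$ annihilate each sequence $l\mapsto(2^{-j}y_0)^l$ in \eqref{eq:expansion}. Therefore
\[
\tilde\Psi(y_0)=\sum_lw_l(y_0)(\tilde M_l-\E\tilde M_l)+O\big((k/n)^\beta\big)+o(k^{-1/2}).
\]
Both claims follow, since $\gamma=-1/\log_2y_0$.
\end{proof}

\section{Limits of estimation under unknown scatter}\label{sec:lower}

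Measurement error is known to make inference near an endpoint hard; see \citet{GT}. In our model, however, the observations contain no error. The uncertainty in the distances comes from a single unknown matrix, and the extreme observations themselves are informative about this matrix.

We show that the uncertainty nevertheless smooths the law of each extreme radius, even if all the other extreme radii are revealed. We then replace the radii one at a time, as in Lindeberg's method, by radii with matching moments. Moment matching for lower bounds is familiar from \citet{LNS}.

Until Theorem \ref{thm:main}, we let $\gamma=\gamma_0<-1/2$ and $\alpha=-1/\gamma\in(0,2)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. We require that $(\chi^{(j)})^2\le C_j\chi$ for each $j$; the usual cutoff built from $e^{-1/x}$ has this property. Let $G_0$ be the law on $[0,1/2]$ with density
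\[
g(s)=c\,s^{\alpha-1}\chi(3-4s).
\]
If $1-R\sim G_0$, then $U(t)=1-c_1t^\gamma$ for large $t$. Since $L$ is large, this law belongs to $\mathcal F(\gamma)$.

\subsection{Controlling the derivatives of the likelihood}

\begin{lemma}\label{lem:product}
Let $p_t$ be probability densities that are smooth in $t$. Suppose that, at a given $t$ and for $1\le j\le J$, the derivative $p^{(j)}=\partial_t^jp_t$ vanishes where $p_t$ does, has integral zero, and satisfies
\[
n\int(p^{(j)})^2/p_t\le B^{2j}.
\]
Then a product of at most $n$ factors satisfies $\int|\partial_t^j\prod_ip_t(x_i)|\le C_JB^j$ for $j\le J$.
\end{lemma}

\begin{proof}
Put $s_j=p^{(j)}/p_t$. By Leibniz's rule, the $j$th derivative of the product, divided by the product, is a sum over index sets $I$ with $|I|\le j$. The term of $I$ is a combination, with boundedly many bounded coefficients, of the products $\prod_{i\in I}s_{j_i}(x_i)$ with $j_i\ge1$ and $\sum j_i=j$.

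The $s_j$ are centered, so the terms of different sets are orthogonal. Each term has squared $L^2$ norm at most $C_JB^{2j}n^{-|I|}$, and there are at most $n^l$ sets of size $l$. The sum thus has $L^2$ norm at most $C_JB^j$, which also bounds its $L^1$ norm.
\end{proof}

The next two lemmas concern the case $n^\eta\le d<2n$, for a fixed $\eta>0$. We fix an integer $J$ and put $\varepsilon=n^{-\eta}(m_n/n)^{|\gamma|}$. By \eqref{eq:m},
\begin{equation}\label{eq:eps}
\varepsilon\le n^{-1/2-\eta},\qquad n\varepsilon^\alpha\le n^{-\alpha\eta}d^2.
\end{equation}
We take $\mu=0$ and work with $K=\Sigma^{-1}$. Let
\[
\mathcal K_j=\{K\text{ symmetric}:\|K-I\|\le jc_0\varepsilon\sqrt d\},\qquad j=1,\dots,4.
\]
These sets shrink to $I$, since $\varepsilon\sqrt d\to0$. We give $K$ the prior density $\pi(K)$ that is proportional to $\exp(-\|K-I\|_F^2/(2\varepsilon^2))$ on $\mathcal K_4$ and vanishes elsewhere. By the standard bound for the norm of a symmetric Gaussian matrix, $P(K\notin\mathcal K_1)\le Ce^{-d}$ for a suitable absolute constant $c_0$.

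The \emph{bulk law} of $1-R$ is the law with density proportional to $g(s)\chi(s/\varepsilon)$. Let $p_K$ be the density of $X$ under the bulk law. We write $\partial_\Delta$ for the derivative with respect to $K$ in the direction of a symmetric matrix $\Delta$.

\begin{lemma}\label{lem:bulk}
Let $K\in\mathcal K_3$, $\tr\Delta=0$ and $\|\Delta\|_F\le C_0$. A product of at most $n$ factors satisfies
\[
\int\Big|\partial_\Delta^j\prod_ip_K(x_i)\Big|\,dx\le C\varepsilon^{-j},\qquad j\le J.
\]
\end{lemma}

\begin{proof}
With $y=x^TKx$, we have
\[
p_K(x)=c_d(\det K)^{1/2}y^{-d/2}h(y),
\]
where $h(y)/y$ is the bulk density of $R^2$. The function $h$ is smooth and supported in $[1/4,1]$. By the choice of $\chi$, and since $\alpha<2$,
\begin{equation}\label{eq:h}
\int\frac{(h^{(l)})^2}h\le C\int_\varepsilon^{1/2}s^{\alpha-1-2l}ds\le C\varepsilon^{\alpha-2l},\qquad1\le l\le J.
\end{equation}
Put $\tilde\Delta=K^{-1/2}\Delta K^{-1/2}$ and $w=x^T\Delta x/y$. Under $p_K$, the variable $w$ is independent of $y$ and has the law of $\Theta^T\tilde\Delta\Theta$. Moreover,
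\[
\frac{p_{K+t\Delta}(x)}{p_K(x)}=A(t)\,\frac{h(y(1+tw))}{h(y)},\qquad A(t)=\frac{\det(I+t\tilde\Delta)^{1/2}}{(1+tw)^{d/2}}.
\]
We have $\|\tilde\Delta\|_F\le C$ and
\[
|\tr\tilde\Delta|=|\tr((K^{-1}-I)\Delta)|\le C\varepsilon d.
\]
Put $\omega=1/d+\varepsilon$. By \eqref{eq:var} and hypercontractivity, $\|dw-\tr\tilde\Delta\|_l\le C_l$ and $\|w\|_l\le C_l\omega$ for every $l$.

The $j$th derivative of $\log A$ at zero is a constant multiple of $\tr\tilde\Delta^j-dw^j$. It is bounded in every $L^l$; for $j\ge2$ this uses $d\omega^2\le C$. Hence all $A^{(j)}(0)$ are bounded in every $L^l$. Leibniz's rule, independence and \eqref{eq:h} now give
\[
\|\partial_\Delta^jp_K/p_K\|_2\le C\Big(1+\sum_{l=1}^j\omega^l\varepsilon^{\alpha/2-l}\Big).
\]
By \eqref{eq:eps}, $\sqrt n\le1/\varepsilon$ and $\sqrt n\,\varepsilon^{\alpha/2}\omega\le2$. Thus Lemma \ref{lem:product} applies with $B=C/\varepsilon$.
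\end{proof}

\begin{lemma}\label{lem:smooth}
Let $K$ have the prior $\pi$, let $1\le N\le\min(n,d^2/8)$, and let $0<\tau\le n^{-\eta}\varepsilon$. Suppose that $R_2,\dots,R_N$ are fixed and that $R_{N+1},\dots,R_n$ follow the bulk law. For any measurable $\psi$ with values in $[0,1]$, put
\[
\Phi(r)=\E[\psi(X_1,\dots,X_n)\mid R_1=r].
\]
Then, on $[1-\tau,1]$, the function $\Phi$ is uniformly within $C(\tau/\varepsilon)^J+Ce^{-cd}$ of a polynomial of degree at most $2J$.
\end{lemma}

\begin{proof}
For $i\le N$, put $V_i=X_i/|X_i|$ and $q_i(K)=V_i^TKV_i$. Then $X_i=R_iq_i(K)^{-1/2}V_i$. Let $Z=(X_{N+1},\dots,X_n)$. The law of $(K,V,Z)$ does not depend on $R_1,\dots,R_N$. With respect to Lebesgue measure for $K$ and $Z$ and the uniform law for $V$, it has the density
\[
f=f_0(K,V)\prod_{i>N}p_K(x_i),\qquad f_0=\pi(K)(\det K)^{N/2}\prod_{i\le N}q_i(K)^{-d/2}.
\]

\emph{A direction that moves one radius only.} Let $\mathcal V$ be the set of $V$ for which some symmetric matrix $\Delta$ satisfies
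\begin{equation}\label{eq:Delta}
q_1(\Delta)=1,\quad q_i(\Delta)=0\ \ (2\le i\le N),\quad\tr\Delta=0,\quad\|\Delta\|_F\le C_0.
\end{equation}
On $\mathcal V$, let $\Delta=\Delta(V)$ be the solution of least norm. We claim that $P(V\notin\mathcal V)\le Ce^{-cd}$ for an absolute constant $C_0$.

The least norm of a solution of the linear equations in \eqref{eq:Delta} is the reciprocal of the distance from $V_1V_1^T$ to the span of $I,V_2V_2^T,\dots,V_NV_N^T$. Given $K$, the vectors $\Theta_i=K^{1/2}V_i/\sqrt{q_i(K)}$ are independent and uniform. The map $A\mapsto K^{1/2}AK^{1/2}$ changes Frobenius norms by a factor $1+o(1)$. It therefore suffices to bound from below the distance $\varrho$ from $\Theta_1\Theta_1^T$ to the span of $K,\Theta_2\Theta_2^T,\dots,\Theta_N\Theta_N^T$.

Condition on this span. We sum the first formula of \eqref{eq:var} over an orthonormal basis of its orthogonal complement in the symmetric matrices, and obtain
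\[
\E\varrho^2\ge\frac{d(d+1)-2N}{d(d+2)}\ge\frac12.
\]
Since $\varrho$ is a $2$-Lipschitz function of $\Theta_1$, concentration gives $P(\varrho<1/2)\le Ce^{-cd}$. This proves the claim.

\emph{Smoothness in this direction.} We next show that
\begin{equation}\label{eq:smooth}
\int_{K\in\mathcal K_3,\,V\in\mathcal V}|\partial_\Delta^jf|\le C\varepsilon^{-j},\qquad j\le J.
\end{equation}
In the interior of $\mathcal K_4$, the formula for $f_0$ and \eqref{eq:Delta} give
\[
|\partial_\Delta^j\log f_0|\le C(\varepsilon^{-2}+N+d)\le C\varepsilon^{-2},\qquad 2\le j\le J.
\]
The first derivative needs a separate argument. Put $\xi=\varepsilon\,\partial_\Delta\log f_0$. For $K\in\mathcal K_3$, the segment between $K-\varepsilon\Delta$ and $K+\varepsilon\Delta$ lies in the interior of $\mathcal K_4$, because $d\to\infty$. By Taylor's formula,
\[
f_0(K\pm\varepsilon\Delta,V)\ge f_0(K,V)\,e^{\pm\xi-C}.
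\]
The left side has integral at most one, since $\Delta$ depends only on $V$. Hence $\int e^{|\xi|}f_0\le C$ over $\mathcal K_3\times\mathcal V$. As $|\partial_\Delta^jf_0|\le C\varepsilon^{-j}(1+|\xi|)^jf_0$, we get
\[
\int_{\mathcal K_3\times\mathcal V}|\partial_\Delta^jf_0|\le C\varepsilon^{-j}.
\]
Now \eqref{eq:smooth} follows from Leibniz's rule and Lemma \ref{lem:bulk}, on integrating over $Z$ first.

\emph{Change of variables.} Let $t=r^2-1\in[-2\tau,0]$. For $V\in\mathcal V$, put
\[
K_t=K+t\,q_1(K)\Delta.
\]
The map $K\mapsto K_t$ is linear with determinant $1+t$. It multiplies $q_1$ by $r^2$ and leaves $q_2,\dots,q_N$ unchanged. It maps $\mathcal K_2$ into $\mathcal K_3$, and its inverse maps $\mathcal K_1$ into $\mathcal K_2$.

We substitute $K_t$ for $K$ in the integral that defines $\Phi(r)$. This removes $r$ from the argument of $\psi$, and gives
\[
\Phi(r)=(1+t)\int_{K\in\mathcal K_2,\,V\in\mathcal V}\tilde\psi(K,V,Z)\,f(K_t,V,Z)+O(e^{-cd}),
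\]
where $\tilde\psi\in[0,1]$ does not depend on $r$. The omitted part is at most $P(V\notin\mathcal V)+P(K\notin\mathcal K_1)$.

We have $\partial_t^jf(K_t,V,Z)=q_1(K)^j(\partial_\Delta^jf)(K_t,V,Z)$. By Taylor's formula and \eqref{eq:smooth}, the last integral is within $C(\tau/\varepsilon)^J$ of a polynomial of degree $J-1$ in $t$. Multiplying by $1+t$ and putting $t=r^2-1$ completes the proof.
\end{proof}

\subsection{The minimax rate}

We can now show that no test detects a change in the extreme tail that preserves finitely many moments.

\begin{theorem}\label{thm:invisible}
Let $\gamma=\gamma_0<-1/2$ and $\eta>0$, and let $J>1/\eta$ be an integer. Suppose that $d\ge n^\eta$, and put $\tau=n^{-2\eta}(m_n/n)^{|\gamma|}$. Let $G_1$ be any law on $[0,1/2]$ that coincides with $G_0$ on $(\tau,1/2]$ and has the same first $2J$ moments.

Then there is a prior for $\Sigma$ with the following property. If $\mu=0$ and $\Sigma$ is drawn from this prior, the total variation distance between the laws of $(X_1,\dots,X_n)$ under $1-R\sim G_0$ and under $1-R\sim G_1$ tends to zero. For $d<2n$, the prior is supported on matrices with $\|\Sigma-I\|=o(1)$.
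\end{theorem}

\begin{proof}
\emph{The case $d<2n$.} We use the prior $\pi$ and the number $\varepsilon$ defined above, so that $\tau=n^{-\eta}\varepsilon$. Independently for each $i$, label the $i$th observation as bulk with probability $\chi((1-R_i)/\varepsilon)$, and as extreme otherwise.

Since $\tau<\varepsilon$, the labels have the same law under both hypotheses, and so do the bulk radii. The two conditional laws of an extreme radius agree outside $[1-\tau,1]$ and have the same first $2J$ moments. The number $N$ of extreme observations has mean at most $Cn\varepsilon^\alpha$, which is $o(d^2)$ by \eqref{eq:eps}. Hence $N\le d^2/8$ with high probability.

Condition on such a set of labels, and change the laws of the extreme radii one at a time. At each change, condition also on the other extreme radii. The polynomial in Lemma \ref{lem:smooth} has the same integral over $[1-\tau,1]$ under both laws. Each change therefore alters the expectation of a test by at most $Cn^{-\eta J}+Ce^{-cd}$. The total variation distance is at most
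\[
P(N>d^2/8)+Cn\big(n^{-\eta J}+e^{-cd}\big)\to0.
\]

\emph{The case $d\ge2n$.} Let $\Lambda=M^{-1}$, where $M$ is a $d\times d$ matrix of independent standard normal variables. Let $\mathbf X$ and $\boldsymbol\Theta$ be the matrices with columns $X_i$ and $\Theta_i$. Put $\mathbf R=\operatorname{diag}(R_1,\dots,R_n)$ and $W=\boldsymbol\Theta^T\boldsymbol\Theta$.

Given $\boldsymbol\Theta$ and $\mathbf R$, the law of $\mathbf X=M^{-1}\boldsymbol\Theta\mathbf R$ is invariant under rotations of $\mathbb R^d$. So $\mathbf X$ can be generated from
\[
\mathbf X^T\mathbf X=\mathbf R\boldsymbol\Theta^T(MM^T)^{-1}\boldsymbol\Theta\mathbf R
\]
by a randomization that does not depend on the hypothesis.

Suppose that $A$ is a $d\times d$ Wishart matrix with $d$ degrees of freedom and scale $I$, and that $H$ is $n\times d$ of rank $n$. Then $(HA^{-1}H^T)^{-1}$ is Wishart with $n$ degrees of freedom and scale $(HH^T)^{-1}$ \citep[Theorem 3.2.11]{Muirhead}. Thus $(\mathbf X^T\mathbf X)^{-1}$ has the conditional law of $\sum_{l\le n}z_lz_l^T$, where the $z_l$ are independent $\mathcal N(0,(\mathbf RW\mathbf R)^{-1})$ vectors. It suffices to bound the total variation distance when $\boldsymbol\Theta$ and $z_1,\dots,z_n$ are observed.

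The number $1/(W^{-1})_{ii}$ is the squared distance from $\Theta_i$ to the span of the other directions. Its mean is $(d-n+1)/d\ge1/2$. By concentration, $(W^{-1})_{ii}\le4$ for all $i$, outside an event of probability $Cne^{-cd}$. Fix such a $\boldsymbol\Theta$.

Regard the density of $z_l$ as a function of $r=R_i\in[1/2,1]$, with the other radii fixed. Put $y=\mathbf Rz_l\sim\mathcal N(0,W^{-1})$. The first two logarithmic derivatives of the density are
\[
\frac{1-y_i(Wy)_i}r\qquad\text{and}\qquad-\frac{1+y_i^2}{r^2},
\]
and the higher ones are those of $\log r$. The variables $y_i$ and $(Wy)_i$ are centered normal with variances at most $4$. All these derivatives therefore have bounded moments, and Lemma \ref{lem:product} applies with $B=C\sqrt n$.

Consequently, the expectation of any test is within $C(\tau\sqrt n)^J\le Cn^{-2\eta J}$ of a polynomial of degree $J-1$ in $r\in[1-\tau,1]$. We change the laws of the $n$ radii one at a time, as before. The total variation distance is at most $Cn^{1-2\eta J}+Cne^{-cd}\to0$.
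\end{proof}

The theorem permits drastic changes. For a small constant $c$, the mass of $G_0$ on $[0,c\tau]$ can be redistributed in this interval at will, and the moments can then be restored on $(\tau/2,\tau]$. This affects the largest generating variates, in a number of order $n^{-2\alpha\eta}m_n$. A much smaller change gives the minimax rate.

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $\Gamma=[\gamma_0,\gamma_1]$ with $\gamma_0<\gamma_1$, and let $L$ be large enough in terms of $\beta$ and $\gamma_0$. Let $d=d_n\ge2$ be any sequence, let $m_n$ be given by \eqref{eq:m}, and put
\[
r_n(\eta)=\max\big\{n^{-\beta/(1+2\beta)},\ n^\eta(m_n/n)^\beta\big\}.
\]
For every $\eta>0$ the following hold.

\emph{(a)} There is an estimator with $\hat\gamma-\gamma=O_P(r_n(\eta))$, uniformly over $\mathcal P_d$.

\emph{(b)} For some $c>0$, with the infimum taken over all estimators,
\[
\liminf_{n\to\infty}\ \inf_{\hat\gamma}\ \sup_{P\in\mathcal P_d}P\big(|\hat\gamma-\gamma|\ge c\,r_n(-\eta)\big)\ge\frac14.
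\]
This holds even if $\mu$ is known.

In particular, the minimax rate is exactly $n^{-\beta/(1+2\beta)}$ if $\gamma_0>-1/2-\beta$, or if $d\le n^{\beta/(1+2\beta)-\eta}$ for some $\eta>0$. It is slower by a power of $n$ if $\gamma_0<-1/2-\beta$ and $d\ge n^{\beta/(1+2\beta)+\eta}$ for some $\eta>0$.
\end{theorem}

\begin{proof}
(a) Apply Theorem \ref{thm:upper} with a small parameter $\eta'\le\eta/\beta$ and
\[
k=\big\lceil\max\{n^{2\beta/(1+2\beta)},\ n^{\eta'}m_n\}\big\rceil.
\]
By \eqref{eq:m}, we have $k\le n^{1-\eta'}$ if $\eta'$ is small enough.

(b) Suppose that two mixtures over $\mathcal P_d$ are within $1/2$ in total variation and have indices that differ by $\delta$. Then every estimator errs by at least $\delta/2$, with probability at least $1/4$, at some member of $\mathcal P_d$. For those $n$ at which the first term of $r_n(-\eta)$ is the larger, such a pair is given by Theorem \ref{thm:uni}(b) with $\mu=0$ and $\Sigma=I$.

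For the remaining $n$, we have $\gamma=\gamma_0<-1/2$ and $d^2\ge m_n\ge n^{2\beta/(1+2\beta)}$. Choose a small $\eta'>0$ with $d\ge n^{\eta'}$, and an integer $J>1/\eta'$. Put $\tau=n^{-2\eta'}(m_n/n)^{|\gamma|}$. Define $T$ by $c_1T^\gamma=\tau/2$, and let $\delta=T^{-\beta}/\log n$. Then
\[
\delta\ge c\,n^{-2\alpha\beta\eta'}(m_n/n)^\beta/\log n\ge n^{-\eta}(m_n/n)^\beta
\]
for large $n$, if $\eta'$ is small enough.

We construct $G_1$ from $G_0$ in two steps. First, for $t\ge T$, we replace the tail quantile function $1-c_1t^\gamma$ of $R$ by
\[
\tilde U(t)=1-c_1T^{-\delta}t^{\gamma+\delta}.
\]
This redistributes the mass $1/T$ of $G_0$ within $[0,\tau/2]$. It changes the $j$th moment by
\[
\frac{(\tau/2)^j}T\Big(\frac1{1-j(\gamma+\delta)}-\frac1{1-j\gamma}\Big)=O(\delta\tau^j/T).
\]
Second, we restore the moments of orders $0,\dots,2J$ by adding $\delta(T\tau)^{-1}Q(s/\tau)$ to the density on $(\tau/2,\tau]$. Here $Q$ is a polynomial of degree $2J$. It exists and has bounded coefficients, because the Gram matrix of the monomials on $[1/2,1]$ is invertible. On $(\tau/2,\tau]$ the density $g$ is of order $(T\tau)^{-1}$, so it changes by a factor $1+O(\delta)$ and remains positive.

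Let $U_0$ and $U_1$ be the tail quantile functions of $R$ under $G_0$ and $G_1$. We have $U_1=\tilde U$ for $t\ge T$. For $2\le t\le T$, we have $U_1(t)=U_0(t)+O(\delta t^\gamma)$, and hence
\[
|U_1(t)-\tilde U(t)|\le|U_0(t)-1+c_1t^\gamma|+C\delta t^\gamma\big(1+\log(T/t)\big).
\]
The first term on the right vanishes for $t$ beyond a constant that depends only on $\gamma$. The second is $o(1)\,t^{\gamma-\beta}$, uniformly in $t$. Since $T^{-\delta}\to1$, the new law of $R$ belongs to $\mathcal F(\gamma+\delta)$ for large $n$. Theorem \ref{thm:invisible} now provides the required pair of mixtures.

The last statements of the theorem follow by comparing $m_n$ with $n^{2\beta/(1+2\beta)}$. Indeed, for $\gamma_0<0$, the inequality $1+1/(2\gamma_0)>2\beta/(1+2\beta)$ holds exactly when $\gamma_0<-1/2-\beta$.
\end{proof}

Theorem \ref{thm:main} determines the exponent of the minimax rate in all cases. It leaves a factor $n^{o(1)}$ undetermined where the unknown scatter is costly, and on the boundary of that region. The estimator is tuned with knowledge of $\beta$ and $\gamma_0$, it is not affine invariant in general, and its asymptotic variance has not been optimized. For a positive index in fixed dimension, the theorem of \citet{HDI} gives the finer conclusion that the limiting distribution of the Hill estimator itself is preserved.

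\end{document}
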